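# A Universal Strongly Convergent Bregman Algorithm for Solving Variational Inequalities in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Bregman algorithm for variational inequalities in an arbitrary real Banach space. Its Bregman function is selected by a rule from the operator values seen so far. Each rule determines a set of feasible points, called its reach. The algorithm converges in norm to a solution for every continuous operator that has a Minty solution in the reach. We prove that it is universal in the following sense. For any first-order method, deterministic or randomized, there is a rule whose reach contains every feasible point $p$ such that the method converges weakly to a solution, with positive probability, for each smooth convex function minimized at $p$. A separable set of feasible points lies in a reach exactly when it is covered by countably many weakly compact sets, and then one fixed Bregman function suffices. An example in a nonseparable $L^1$ space shows that a fixed function does not suffice in general.

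**MSC:** 47J20; 47J25; 46B10; 46B26

**Keywords:** variational inequality; Bregman method; nonreflexive Banach spaces; randomized methods

## 1. Introduction

In what follows, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. Neither reflexivity nor separability is assumed. Given $A:C\to E^*$, the *variational inequality* asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge 0\qquad\forall y\in C. \tag{1.1}$$

We write $VI(C,A)$ for its solution set, and

$$M(C,A)=\{p\in C:\langle Ay,p-y\rangle\le 0\ \ \forall y\in C\}$$

for the set of *Minty solutions*.

For monotone Lipschitz operators, the classical tools are the methods of Korpelevich [1] and Tseng [2]. In 2024, Inkrong, Cholamjiak, Wattanawitoon and Witthayarat [3] studied the following anchored Bregman form of Tseng's method, with self-adaptive steps $\gamma_n$:

$$\begin{cases} y_n=\Pi_C^f(\nabla f^{-1}(\nabla f(x_n)-\gamma_nAx_n)),\\ z_n=\nabla f^{-1}(\nabla f(y_n)-\gamma_n(Ay_n-Ax_n)),\\ x_{n+1}=\nabla f^{-1}(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n)).\end{cases} \tag{1.2}$$

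Their Theorem 3.1 asserts strong convergence to a Bregman projection onto $VI(C,A)\neq\emptyset$. There $E$ is reflexive and $A$ is Lipschitz and pseudo-monotone. The function $f$ is strongly convex, is bounded and uniformly Fréchet differentiable on bounded sets, and has a weakly sequentially continuous gradient. A related theorem in reflexive spaces appears in [4].

The assumptions on the operator have been weakened elsewhere. Mewomo et al. [5] treat non-Lipschitz quasimonotone operators. Ye and He [6] and Burachik and Díaz Millán [7] need only continuity and $M(C,A)\ne\emptyset$, in finite dimensions. Dinh and Kim [8] treat nonmonotone equilibrium problems in Hilbert spaces. Outside reflexive spaces, Borwein and Lewis [9] showed that *strongly rotund* functions give norm convergence of minimizers over approximating convex sets. In all these works the distance-like function is fixed in advance.

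In this paper we determine, in every Banach space, the sets $Z\subset C$ for which some method converges whenever the problem has a solution in $Z$. We use the iteration

$$\begin{cases} y_n=x_n+\gamma_n(w_n-x_n),\\ x_{n+1}=\operatorname{argmin}\{D_f(x,u):x\in C\cap W_n,\ \langle Ay_n,x-y_n\rangle\le0\}.\end{cases} \tag{1.3}$$

Here $w_n\in C$ is a trial point and $W_n$ is an intersection of half-spaces. When the minimum exceeds a threshold, $D_f(\cdot,u)$ is replaced according to a rule that may depend on $Ay_1,\dots,Ay_n$. We prove the following.

1. The iterates converge strongly to a solution whenever $A$ is continuous and has a Minty solution in the *reach* of the rule (Theorem 3.1). A constant rule gives the conclusion of [3] for the new iteration under weaker hypotheses (Corollary 3.2). Nonconstant rules reach sets that lie in the domain of no strongly rotund function (Example 3.4).
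2. The condition on the position of the solution cannot be weakened by any first-order method (Theorem 3.5 and Corollary 3.6). This holds even if the method is randomized, handles only smooth convex minimization, and is only required to converge weakly with positive probability.

To our knowledge, the variable-kernel theorem and its converse are new. The converse concerns the existence of convergent methods, not their speed, and its proof uses the axiom of choice.

Several ingredients are borrowed. The cut at $y_n$ goes back to Iusem and Svaiter [10]. Projecting a fixed anchor is Haugazeau's idea (see [11] and [7]), and the aggregation of cuts follows Kiwiel [12]. Our test functions are a locally smoothed resisting oracle, in the spirit of [13]. The proof of the converse adapts the locking sequences of Blum and Blum [14], Scheepers' proof of Telgársky's theorem on the Menger game [15], and separable reduction as in [16]. For linear equations, obstructions to regularization in nonreflexive spaces are classical; see [17].

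## 2. Preliminaries

This section collects the definitions and lemmas needed later. A set is *$\sigma$-weakly compact* if it is a countable union of weakly compact sets. Continuity of $A$ always refers to the norms of $E$ and $E^*$.

For a proper convex $f:E\to(-\infty,+\infty]$ and a chosen $u^*\in\partial f(u)$, the Bregman distance is

$$D_f(x,u)=f(x)-f(u)-\langle u^*,x-u\rangle .$$

Every convex $h\ge0$ with $h(u)=0$ has this form, with $f=h$ and $u^*=0$.

**Definition 2.1.** (cf. [9]) A *kernel* is a function $h=D_f(\cdot,u)$ that is strongly rotund, that is:

- (K1) the sets $\{h\le r\}$, $r\in\mathbb R$, are weakly compact;
- (K2) $h$ is strictly convex on $\operatorname{dom}h$;
- (K3) if $x_n\rightharpoonup x$ and $h(x_n)\to h(x)<\infty$, then $\|x_n-x\|\to0$.

A kernel has a unique minimizer on each closed convex set $Q$ that meets its domain. This is the Bregman projection $\Pi_Q^fu$, which we also write as $\operatorname{argmin}_Qh$.

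**Lemma 2.2.** *For every weakly compact $K\subset E$ there is a kernel $h$ with $h\le1$ on $K$. Every $\sigma$-weakly compact set lies in the domain of a kernel.*

*Proof.* By Krein's theorem, the closed absolutely convex hull $L$ of $K\cup\{0\}$ is weakly compact. Let $m_L$ be its gauge. Troyanski's theorem [18] states that the closed linear span of a weakly compact set has an equivalent locally uniformly rotund norm. Let $|\cdot|$ be such a norm for $L$. Put $h=c(m_L^2+|\cdot|^2)$ on $\operatorname{span}L$ and $h=+\infty$ elsewhere. For small $c>0$ we have $h\le1$ on $K$.

Both summands are weakly lower semicontinuous, and each sublevel set of $h$ lies in a multiple of $L$. This gives (K1). Strict convexity of $|\cdot|^2$ gives (K2). In the situation of (K3), lower semicontinuity forces both summands to converge. Thus $|x_n|\to|x|$, and local uniform rotundity gives $x_n\to x$.

Given weakly compact sets $K_j$, choose $\epsilon_j>0$ so that $\epsilon_jK_j$ lies in the ball of radius $1/j$ about $0$. Apply the construction to the weakly compact set $\{0\}\cup\bigcup_j\epsilon_jK_j$. Then $\operatorname{dom}h=\operatorname{span}L$ contains every $K_j$. ∎

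**Lemma 2.3.** (Minty) *The set $M(C,A)$ is closed and convex. If $A$ is continuous, then $M(C,A)\subset VI(C,A)$. Equality holds if $A$ is also pseudo-monotone, that is, if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$.*

*Proof.* The set $M(C,A)$ is an intersection of $C$ with closed half-spaces. For $p\in M(C,A)$ and $y\in C$, test the defining inequality at $p+t(y-p)$, divide by $t$, and let $t\downarrow0$. The last assertion follows from the definition. ∎

**Lemma 2.4.** *Let $h$ be a kernel, let $b_1,\dots,b_m$ be continuous affine functions, and let $Q=\{x\in C:b_i(x)\le0\ \forall i\}$. For each real $r<\inf_Qh$ there is a convex combination $a$ of the $b_i$ such that $h>r$ on $\{x\in C:a(x)\le0\}$.*

*Proof.* We may assume that $K=\{x\in C:h(x)\le r\}$ is nonempty. Its image under $(b_1,\dots,b_m)$ is compact, convex and disjoint from $(-\infty,0]^m$. Strict separation gives a convex combination of the $b_i$ that is positive on $K$. ∎

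**Definition 2.5.** A *kernel rule* $\mathbf h$ assigns to each finite sequence $(\phi_1,\dots,\phi_n)$ in $E^*$, $n\ge0$, a kernel $h_{(\phi_1,\dots,\phi_n)}$ whose domain meets $C$. Its *reach* $\operatorname{Reach}(\mathbf h)$ consists of the points $p\in C$ such that for every sequence $\{\phi_j\}\subset E^*$ there is $q\in C$ with

$$\langle\phi_j,q\rangle=\langle\phi_j,p\rangle\quad\forall j,\qquad \limsup_{n\to\infty}h_{(\phi_1,\dots,\phi_n)}(q)<\infty. \tag{2.1}$$

The reach of a constant rule $h$ is exactly $C\cap\operatorname{dom}h$. For one inclusion take $q=p$. For the other, if $h(p)=\infty$, let $\phi_j$ strictly separate $p$ from $\{h\le j\}$.

**Lemma 2.6.** *Suppose that a $\sigma$-weakly compact set $S(F)\subset E$ is given for each finite $F\subset E^*$. Then there is a kernel rule whose reach contains every $p\in C$ with the following property: for each sequence $\{\phi_j\}\subset E^*$, some $q\in C\cap\bigcup_nS(\{\phi_1,\dots,\phi_n\})$ satisfies $\langle\phi_j,q\rangle=\langle\phi_j,p\rangle$ for all $j$.*

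*Proof.* Write $S(F)$ as an increasing union of weakly compact sets $K_m(F)$, and fix $c_0\in C$. By Lemma 2.2 we can choose $h_{(\phi_1,\dots,\phi_n)}$ to be at most $1$ on $\{c_0\}\cup\bigcup_{1\le i\le n}K_n(\{\phi_1,\dots,\phi_i\})$. ∎

Let $\mathcal G$ be the class of convex Fréchet differentiable functions $g:E\to\mathbb R$ with $1$-Lipschitz gradient.

**Definition 2.7.** A *method* $\mathcal M$ draws a seed $\omega$ from a probability space $(\Omega,\mathbb P)$ and interacts with an unknown $g\in\mathcal G$. At time $n$ it makes a *query* $v_n\in E$, receives the answer $(g(v_n),\nabla g(v_n))$, and produces an *output* $z_n\in E$. Queries and outputs are arbitrary functions of $\omega$ and of the answers already received. We require only that, for each $g$, they are Borel measurable in $\omega$ and almost surely separably valued. This is automatic for deterministic methods.

The *success set* $Z(\mathcal M)$ consists of the points $p\in C$ such that, for every $g\in\mathcal G$ with $\nabla g(p)=0$, the outputs converge weakly to a point of $VI(C,\nabla g)$ with positive outer probability.

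A method may depend on $E$ and $C$ in any way, and it has unlimited memory. Its probability of success may depend on $g$.

We now construct the functions on which methods will be tested. A *letter* is an affine function $b=\langle\phi,\cdot\rangle-t$ with $\phi\in E^*$ and $t\in\mathbb Q$. A *word* is a finite or infinite sequence of letters. We write $\pi|m$ for the first $m$ letters of $\pi$.

**Lemma 2.8.** *One can assign to each word $\pi=(b_j)$ a function $g_\pi\in\mathcal G$ with the following properties.*

*(i) $g_\pi\ge0$, and $g_\pi(x)=0$ if and only if $b_j(x)\le0$ for all $j$.*

*(ii) If $\pi$ is infinite and $g_\pi(x)>0$, there is $m$ such that $g_{\pi'}$ and $g_\pi$ have the same value and gradient at $x$ for every word $\pi'$ beginning with $\pi|m$.*

*(iii) If $\pi$ is infinite and $x\in E$, then $g_{\pi|m}$ and $g_\pi$ have the same value and gradient at $x$ for all large $m$.*

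*Proof.* For $w\in\ell^2$ let

$$G(w)=\sup\Big\{\sum_j\lambda_jw_j-\tfrac12\|\lambda\|_2^2-\tfrac12\|\lambda\|_1^2:\ \lambda\in\ell^1,\ \lambda\ge0\Big\}.$$

This is the conjugate of a proper, lower semicontinuous, $1$-strongly convex function on $\ell^2$. Hence $G$ is convex and has a $1$-Lipschitz gradient, which equals the unique maximizer $\lambda$. By concavity, that maximizer is characterized by

$$\lambda_j=\max\{w_j-\beta,0\}\quad\forall j,\qquad \beta=\sum_j\lambda_j. \tag{2.2}$$

If $w\le0$, then $\lambda=0$ and $G(w)=0$. Otherwise $\lambda\ne0$, so $\beta>0$ and, by uniqueness, $G(w)>0$.

Pad finite words with zero letters. For $b_j=\langle\phi_j,\cdot\rangle-t_j$, put $c_j=2^{-j}/(1+\|\phi_j\|+|t_j|)$ and

$$g_\pi(x)=G\big((c_jb_j(x))_j\big).$$

The inner affine map is $1$-Lipschitz. Thus $g_\pi\in\mathcal G$ and $\nabla g_\pi(x)=\sum_j\lambda_jc_j\phi_j$, and (i) follows.

For (ii), choose $m$ with $2^{-m}(1+\|x\|)\le\beta$. For any word, the coordinates $c_jb_j(x)$ with $j>m$ are at most $\beta$. So $\lambda_j=0$ for $j>m$, and the same $\lambda$ satisfies (2.2) for $\pi'$.

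Part (iii) follows from (ii) when $g_\pi(x)>0$. When $g_\pi(x)=0$, all the values and gradients in question vanish. ∎

## 3. Main Results

We first present the algorithm and prove its strong convergence, and then show that it is universal. Let $A:C\to E^*$ be continuous, and put

$$r(x)=\sup\{\langle Ax,x-w\rangle:w\in C,\ \|w-x\|\le1\}\in[0,\|Ax\|].$$

**Algorithm 1:**

Choose a kernel rule $\mathbf h$, numbers $\gamma_1\in(0,1]$ and $\mu\in(0,1)$, and an infinite set $J\subset\mathbb N$. Start with $n=k=1$, $h=h_\emptyset$, $x_1=\operatorname{argmin}_Ch$, $a_1=0$ and an empty list $\mathcal S$.

**Step 1.** Choose $w_n\in C$ with $\|w_n-x_n\|\le1$ and $\delta_n:=\langle Ax_n,x_n-w_n\rangle\ge r(x_n)/2$. Compute

$$y_n=x_n+\gamma_n(w_n-x_n),\qquad \gamma_{n+1}=\begin{cases}\gamma_n&\text{if }\|Ay_n-Ax_n\|\le\mu\delta_n,\\ \gamma_n/2&\text{otherwise.}\end{cases}$$

**Step 2.** If $n\in J$, add $a_n$ to $\mathcal S$. Put

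$$Q_n=\{x\in C:\ \langle Ay_n,x-y_n\rangle\le0,\ \ a_n(x)\le0,\ \ a(x)\le0\ \ \forall a\in\mathcal S\}.$$

**Step 3.** If $\inf_{Q_n}h\le k$, compute $x_{n+1}=\operatorname{argmin}_{Q_n}h$. Then choose a continuous affine function $a_{n+1}$ such that

$$a_{n+1}\le0\ \text{ on }Q_n,\qquad h\ge h(x_{n+1})-2^{-n}\ \text{ on }\{x\in C:a_{n+1}(x)\le0\}. \tag{3.1}$$

Otherwise *restart*: put $k:=k+1$, $h:=h_{(Ay_1,\dots,Ay_n)}$, $\mathcal S:=\emptyset$, $a_{n+1}=0$ and $x_{n+1}=\operatorname{argmin}_Ch$.

In both cases, increase $n$ by one and return to **Step 1**.

Here $\inf_\emptyset h=+\infty$. Lemma 2.4 provides $a_{n+1}$, so the sequence $\{x_n\}$ is always defined. Each iteration uses two values of $A$ and no line search.

**Theorem 3.1.** *Let $E$ be any real Banach space and let $A:C\to E^*$ be continuous. If $M(C,A)\cap\operatorname{Reach}(\mathbf h)\ne\emptyset$, then* **Algorithm 1** *restarts only finitely often, and $\{x_n\}$ converges strongly to a point $\bar x\in VI(C,A)$. If, in addition, $A$ is pseudo-monotone and the rule has the constant value $D_f(\cdot,u)$, then $\bar x=\Pi^f_{VI(C,A)}u$.*

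*Proof.* We begin with the restarts. Take $p\in M(C,A)\cap\operatorname{Reach}(\mathbf h)$, and let $q$ satisfy (2.1) for $\phi_j=Ay_j$. Then

$$\langle Ay_j,q-y_j\rangle=\langle Ay_j,p-y_j\rangle\le0\qquad\forall j.$$

Each $a_{n+1}$ is nonpositive on $Q_n$, so induction gives $q\in Q_n$ for all $n$.

By (2.1), there is $c$ such that every kernel installed at a sufficiently late restart satisfies $h(q)\le c$. If there were infinitely many restarts, one of these would also have $k\ge c$. From then on $\inf_{Q_n}h\le h(q)\le k$, so no further restart could occur, a contradiction. Hence there is $n_0\ge2$ such that no iteration $n\ge n_0-1$ restarts. From now on, $h$ and $k$ denote their final values.

Next we prove strong convergence. For $n\ge n_0$ put $d_n=h(x_n)\le k$. Since $a_n(x_{n+1})\le0$, (3.1) gives $d_{n+1}\ge d_n-2^{1-n}$. Thus $d_n-2^{2-n}$ is nondecreasing, and $d_n$ converges to some $d\le k$. Let

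$$Q=\{x\in C:a_j(x)\le0\ \text{ for all }j\in J,\ j\ge n_0\}.$$

Since $J$ is infinite, (3.1) gives $h\ge d$ on $Q$.

Each of these functions $a_j$ stays in $\mathcal S$ forever, so every weak cluster point $\bar x$ of $\{x_n\}$ lies in $Q$. Lower semicontinuity gives $h(\bar x)\le d$. Therefore $h(\bar x)=d$, and $\bar x$ is the unique minimizer of $h$ on $Q$. By (K1) we get $x_n\rightharpoonup\bar x$, and (K3) gives $x_n\to\bar x$.

We now show that $\bar x\in VI(C,A)$. Otherwise, by convexity, there is $v\in C$ with $\|v-\bar x\|<1$ and $\langle A\bar x,\bar x-v\rangle>0$. By continuity there is $\delta>0$ such that

$$\delta_n\ge\delta\quad\text{for all large }n. \tag{3.2}$$

Suppose that $\gamma_n$ is halved infinitely often. Then $y_n\to\bar x$, so $\|Ay_n-Ax_n\|\to0$. By (3.2), the test in Step 1 then holds for all large $n$, a contradiction.

Hence, for all large $n$, we have $\gamma_n=\gamma>0$ and $\|Ay_n-Ax_n\|\le\mu\delta_n$. It follows that

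$$\|Ay_n\|\le2\|Ax_n\|,\qquad \langle Ay_n,x_n-y_n\rangle=\gamma\langle Ay_n,x_n-w_n\rangle\ge\gamma(1-\mu)\delta .$$

Since $x_{n+1}\in Q_n$,

$$0\ge\langle Ay_n,x_{n+1}-y_n\rangle\ge\gamma(1-\mu)\delta-2\|Ax_n\|\,\|x_{n+1}-x_n\|.$$

The right-hand side has a positive limit, which is impossible. Thus $\bar x\in VI(C,A)$.

Finally, the induction used for $q$ also gives $M(C,A)\subset Q_n$ for all $n$. Hence $h(\bar x)\le\inf_{M(C,A)}h$. For pseudo-monotone $A$, Lemma 2.3 shows that $\bar x$ minimizes $h$ on $VI(C,A)$. ∎

**Corollary 3.2.** *Let $E$ be reflexive and $u\in E$. Let $f:E\to\mathbb R$ be continuous, convex and Gâteaux differentiable, with $D_f(x,y)\ge\frac\sigma2\|x-y\|^2$ for some $\sigma>0$ and all $x,y$. If $A$ is continuous and pseudo-monotone and $VI(C,A)\ne\emptyset$, then* **Algorithm 1** *with the constant rule $D_f(\cdot,u)$ converges strongly to $\Pi^f_{VI(C,A)}u$.*

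*Proof.* The function $h=D_f(\cdot,u)$ is strictly convex, and its sublevel sets are bounded, closed and convex. In the situation of (K3),

$$\tfrac\sigma2\|x_n-x\|^2\le h(x_n)-h(x)-\langle\nabla h(x),x_n-x\rangle\to0 .$$

So $h$ is a kernel, and the constant rule has reach $C$. Apply Lemma 2.3 and Theorem 3.1. ∎

**Remark 3.3.** Corollary 3.2 covers every problem considered in [3, Theorem 3.1]. It does not need Lipschitz continuity of $A$, boundedness or uniform differentiability of $f$, or weak continuity of $\nabla f$. In this setting one may take

$$a_{n+1}(x)=\langle\nabla f(u)-\nabla f(x_{n+1}),x-x_{n+1}\rangle .$$

The price, compared with (1.2), is that the projection is onto $C$ intersected with at most $2+|J\cap[1,n]|$ half-spaces. This number can be made to grow as slowly as desired.

We make no claim about (1.2) itself, and we do not use the proof in [3]. That proof passes to the limit in its inequality (3.11) using $\epsilon_kw_{n_k}\to0$, which is not justified there when $Ax_{n_k}\to0$.

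The next example shows that variable kernels give strictly more than fixed ones. The family of functions in it is taken from Rosenthal [19].

**Example 3.4.** Let $\Gamma$ be the space of mean-zero functions in $L^1[0,1]$, and let $\nu$ be the product Lebesgue measure on $[0,1]^\Gamma$. Put $C=E=L^1(\nu)$. For $\psi\in\Gamma$ let $e_\psi(t)=\psi(t_\psi)$, and let $Z$ be the linear span of these independent random variables.

Each $\phi\in L^\infty(\nu)$ depends on only countably many coordinates. Hence $\langle\phi,e_\psi\rangle=0$ for all but countably many $\psi$. For finite $F\subset E^*$, the space

$$S(F)=\operatorname{span}\{e_\psi:\langle\phi,e_\psi\rangle\ne0\text{ for some }\phi\in F\}$$

is therefore $\sigma$-compact. Given $p\in Z$ and $\{\phi_j\}$, obtain $q$ by deleting from $p$ the terms annihilated by every $\phi_j$. Only finitely many terms remain, so $q\in S(\{\phi_1,\dots,\phi_n\})$ for some $n$. By Lemma 2.6, $Z$ lies in the reach of a kernel rule.

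On the other hand, suppose that $Z\subset\operatorname{dom}h$ for a single kernel $h$. By (K1) and the Dunford–Pettis theorem, $\{e_\psi\}$ would be a countable union of bounded uniformly integrable sets. Since $e_\psi$ and $\psi$ have the same distribution, the same would hold for $\Gamma$. Then $\Gamma$ would be $\sigma$-weakly compact, hence reflexive by Baire's theorem. This is false for a closed hyperplane of $L^1[0,1]$.

We now prove that no method succeeds on more points than Algorithm 1 with a suitable rule.

**Theorem 3.5.** *Let $E$ be any real Banach space and let $\mathcal M$ be a method in the sense of Definition 2.7.*

*(i) There is a kernel rule $\mathbf h$ with $Z(\mathcal M)\subset\operatorname{Reach}(\mathbf h)$.*

*(ii) Every separable subset of $Z(\mathcal M)$ lies in a $\sigma$-weakly compact set.*

*(iii) If $E$ is separable, there is a $\sigma$-weakly compact set $S$ with the following property. Each $p\in E\setminus S$ is the unique minimizer on $E$ of some $g\in\mathcal G$ for which, almost surely, the outputs of $\mathcal M$ do not converge weakly to $p$.*

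*Proof.* The idea is to build words whose letters are also negative at certain points of $E^{**}\setminus E$. After finitely many queries, the method cannot exclude that the solution is weak\* close to one of these points. We divide the proof into five parts, and write $z_n^\pi$ for the outputs on $g_\pi$.

*Part 1: Notation.* Let $X=E^{**}$, regard $E$ as a subspace of $X$, and regard letters as weak\* continuous functions on $X$. Choose a linearly ordered Hamel basis of $X/E$. Let $P$ consist of the elements of $X\setminus E$ whose last nonzero coordinate is positive. Then

$$P\text{ is convex},\qquad X\setminus E=P\cup(-P).$$

All definitions and claims below are stated for $P$. They are understood to be made for $-P$ as well.

A *ball* is a closed ball of $X$ with center in $E$ and positive rational radius. Balls are weak\* compact. For a finite word $\rho$ put

$$U(\rho)=\{\xi\in X:b(\xi)<0\text{ for every letter }b\text{ of }\rho\}.$$

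These sets are called *basic*. They form a base of the weak\* topology.

A *state* is a pair $s=(\rho,\Theta)$, where $\rho$ is a finite word and $\Theta\subset P\cap U(\rho)$ is finite. We put $U(s)=U(\rho)$. For a second state $s'=(\rho',\Theta')$, a ball $B$, a basic set $V$ and $k\in\mathbb N$, we use the following terms.

- $s'$ *prolongs* $s$ if $\rho'$ begins with $\rho$ and $\Theta'=\Theta$.
- $s'\succeq_Bs$ means that $\rho'$ begins with $\rho$ and $\Theta\subset\Theta'\subset\Theta\cup B$.
- $s$ *$k$-repels $V$ at time $n$* if $\mathbb P(z_n^\pi\in V)\le1/k$ for every infinite word $\pi$ beginning with $\rho$.
- $s$ *$(B,k)$-avoids $V$* if, for every $s'\succeq_Bs$ and every $N$, some prolongation of $s'$ $k$-repels $V$ at a time $n\ge N$.

The relation $\succeq_B$ is transitive, so $(B,k)$-avoidance passes from $s$ to every $s'\succeq_Bs$. Define the weak\* open sets

$$O(s,B,k)=\bigcup\{U(s')\cap V:\ s'\succeq_Bs,\ V\text{ is basic},\ s'\ (B,k)\text{-avoids }V\}, \tag{3.3}$$

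$$O'(s,V,k,N)=\bigcup\{U(s'):\ s'\text{ prolongs }s\text{ and }k\text{-repels }V\text{ at a time }n\ge N\}. \tag{3.4}$$

*Part 2: Reduction to countably many objects.* Let $T$ be a countable subset of the disjoint union of $X$ and $E^*$. A *$T$-letter* is a letter whose linear part is in $T$. This defines $T$-words and $T$-basic sets. A *$T$-state* has a $T$-word and $\Theta\subset T$. A *$T$-ball* has its center in $T$. Let $E_T$ be the norm closure of $T\cap E$. Each point of $E_T$ is interior to arbitrarily small $T$-balls.

Call $T$ *saturated* if the following hold.

- (S1) $T\cap E$ and $T\cap E^*$ are vector spaces over $\mathbb Q$.
- (S2) For each finite $T$-word $\rho$, all queries and outputs on $g_\rho$ lie in $E_T$ almost surely.
- (S3) Let $\Theta\subset T\cap X$ be finite, let $B$ be a $T$-ball or empty, and let $B'$ be a $T$-ball. If some letter is negative on $\Theta\cup B$ and positive on $B'$, then some $T$-letter has these properties.
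- (S4) Suppose that the state, ball or basic set appearing as parameters of (3.3) or (3.4) come from $T$. If a $T$-ball lies in a member of that union, then it lies in a member given by a $T$-state $s'$ and, in (3.3), a $T$-basic set $V$.

Each requirement involves finitely many elements of $T$ and finitely many rational parameters, and it is met by adding a countable set to $T$. Fix these countable sets once and for all. For a countable set $F$, let $H(F)$ be the result of closing $F$ under these additions. Then $H(F)$ is countable and saturated, and $H$ is monotone. Moreover,

$$H(F)=\bigcup\{H(F_0):F_0\subset F\text{ finite}\}. \tag{3.5}$$

For saturated $T$, the set $E_T$ is a closed subspace, and two further facts hold.

**(A)** *For each infinite $T$-word $\pi$, all queries and outputs on $g_\pi$ lie in $E_T$ almost surely.*

Indeed, fix a seed and $n$. By Lemma 2.8(iii) and induction on time, the first $n$ queries and outputs on $g_\pi$ equal those on $g_{\pi|m}$ for all large $m$. Now apply (S2) to the countably many words $\pi|m$.

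**(B)** *Let $\Theta$ and $B$ be as in (S3), and let $x\in E_T\setminus\operatorname{conv}(\Theta\cup B)$. Then some $T$-letter is negative on $\Theta\cup B$ and positive at $x$.*

Indeed, the convex hull is weak\* compact, so the Hahn–Banach theorem gives a letter with these properties. It is positive on a small $T$-ball containing $x$, and (S3) applies.

*Part 3: A pigeonhole argument.*

**Claim 1.** *Let $V_1,\dots,V_{2k}$ be pairwise disjoint basic sets, $s$ a state and $B$ a ball. Then some $s'\succeq_Bs$ $(B,k)$-avoids one of the $V_i$.*

Suppose not, and put $s_0=s$. For $i=1,\dots,2k$ in turn, $s_{i-1}$ does not $(B,k)$-avoid $V_i$. So there are $s_i=(\rho_i,\Theta_i)\succeq_Bs_{i-1}$ and $N_i$ such that no prolongation of $s_i$ $k$-repels $V_i$ at a time $\ge N_i$.

Put $n=\max_iN_i$, and choose a saturated $T$ for which $s_{2k}$ is a $T$-state. Let $\pi$ be $\rho_{2k}$ followed by a list of all $T$-letters that are negative on $\Theta_{2k}$. This list is infinite, since it contains the negative rational constants. The set $\operatorname{conv}\Theta_{2k}\subset P$ misses $E$. Hence (B), with $B=\emptyset$, gives $g_\pi>0$ on $E_T$.

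Let $\Omega_m$ be the set of seeds for which $z_n^{\pi'}=z_n^\pi$ for every infinite word $\pi'$ beginning with $\pi|m$. These sets increase with $m$. By (A) and Lemma 2.8(ii), applied to the first $n$ queries, almost every seed lies in one of them. Outer probability is continuous along increasing sequences of sets. So there is $m$, at least the length of $\rho_{2k}$, with $\mathbb P^*(\Omega_m)\ge1-\frac1{2k}$.

By disjointness, some $i$ satisfies $\mathbb P(z_n^\pi\in V_i)\le\frac1{2k}$. If $\pi'$ begins with $\pi|m$, the event $\{z_n^{\pi'}\in V_i,\ z_n^\pi\notin V_i\}$ misses $\Omega_m$, so its probability is at most $\frac1{2k}$. Therefore $\mathbb P(z_n^{\pi'}\in V_i)\le1/k$. Thus $(\pi|m,\Theta_i)$ is a prolongation of $s_i$ that $k$-repels $V_i$ at time $n\ge N_i$. This contradiction proves Claim 1.

For every state $s=(\rho,\Theta)$ and every ball $B$, we deduce that

$$\big(P\cap B\cap U(s)\big)\setminus O(s,B,k)\ \text{ has fewer than }2k\text{ points}. \tag{3.6}$$

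Otherwise, take distinct points $\theta_1,\dots,\theta_{2k}$ of this set, with pairwise disjoint basic neighborhoods $V_i$. Apply Claim 1 to $(\rho,\Theta\cup\{\theta_1,\dots,\theta_{2k}\})\succeq_Bs$. The resulting state $s'$ $(B,k)$-avoids some $V_i$. Then $\theta_i\in U(s')\cap V_i\subset O(s,B,k)$, a contradiction.

We also have, for every $N$,

$$s\ (B,k)\text{-avoids }V\quad\Longrightarrow\quad P\cap B\cap U(s)\subset O'(s,V,k,N). \tag{3.7}$$

Indeed, let $\theta\in P\cap B\cap U(s)$. The state $(\rho,\Theta\cup\{\theta\})\succeq_Bs$ has a prolongation $(\rho',\Theta\cup\{\theta\})$ that $k$-repels $V$ at a time $\ge N$. Then $(\rho',\Theta)$ prolongs $s$ and has the same repelling property, and $\theta\in U(\rho')$.

*Part 4: Construction of a problem on which $\mathcal M$ fails.* Let $T$ be saturated. Consider the sets $B'\setminus O$, where $B'$ is a $T$-ball and $O$ is a set (3.3) or (3.4) with parameters from $T$. Let $\mathcal N_P(T)$ be the family of those sets that are disjoint from $P$, and put

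$$S_T=\bigcup\{R\cap R':R\in\mathcal N_P(T),\ R'\in\mathcal N_{-P}(T)\}.$$

Both families are countable. Each $R\cap R'$ is weak\* compact and misses $P\cup(-P)$, so it is a weakly compact subset of $E$. Hence $S_T$ is $\sigma$-weakly compact.

**Claim 2.** *For each $q\in E_T\setminus S_T$ there is an infinite $T$-word $\pi$ such that $q$ is the only zero of $g_\pi$ in $E_T$ and, almost surely, $\{z_n^\pi\}$ does not converge weakly to any zero of $g_\pi$.*

Replacing $P$ by $-P$ if necessary, we may assume that $q$ lies in no member of $\mathcal N_P(T)$. We use the following observation.

**(C)** *Let $s$ be a $T$-state and $B$ a $T$-ball with $q\in U(s)\cap\operatorname{int}B$, the interior being taken in norm. Let $O$ be a set (3.3) or (3.4) with parameters from $T$ such that $(P\cap B\cap U(s))\setminus O$ is finite. Then $q$ lies in a member of the union $O$ that is given by objects from $T$.*

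Since $q\notin P$, there is a $T$-ball $B'\ni q$ inside $B\cap U(s)$ that misses this finite set. Then $B'\setminus O\in\mathcal N_P(T)$, so $q\in O$. A member of the union that contains $q$ is norm open, so it contains a $T$-ball around $q$. Now (S4) gives (C).

Starting from $(\emptyset,\emptyset)$, we enlarge a $T$-state $s$ in rounds $k=1,2,\dots$, always keeping $q\in U(s)$. Let $\Theta^k$ be the second component of $s$ at the start of round $k$. The round has four moves.

(a) Choose a $T$-ball $B_k$ with $q\in\operatorname{int}B_k$, contained in $B_{k-1}$ if $k>1$, such that

$$\|x-q\|\le1/k\qquad\forall x\in E\cap\operatorname{conv}(\Theta^k\cup B_k). \tag{3.8}$$

Any sufficiently small radius $\eta$ works. This is clear if $\Theta^k=\emptyset$. Otherwise $\kappa=\operatorname{dist}(\operatorname{conv}\Theta^k,E)>0$ by compactness. Suppose that $x=t\theta+(1-t)\xi\in E$ with $t\in[0,1]$, $\theta\in\operatorname{conv}\Theta^k$ and $\xi\in B_k$. Since $\|\xi-q\|\le2\eta$, we get $t\kappa\le2\eta$. Hence

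$$\|x-q\|\le2\eta\Big(1+\kappa^{-1}\max_{\theta'\in\Theta^k}\|\theta'-q\|\Big).$$

Let $\mathcal L_k$ be a list of all $T$-letters that are negative on $\Theta^k\cup B_k$.

(b) By (3.6) and (C), there are a $T$-state $s'\succeq_{B_k}s$ and a $T$-basic set $V_k$ such that $s'$ $(B_k,k)$-avoids $V_k$ and $q\in U(s')\cap V_k$. Replace $s$ by $s'$.

(c) Treat $j=1,\dots,k$ in turn. Since the balls are nested, the current state still $(B_j,j)$-avoids $V_j$. By (3.7) and (C), we can prolong it to a $T$-state that $j$-repels $V_j$ at a time $\ge k$, keeping $q\in U(s)$.

(d) Append the first $k$ letters of each of the lists $\mathcal L_1,\dots,\mathcal L_k$. For every $j\le k$, the set $\Theta^j\cup B_j$ contains $q$ and the current second component of $s$. So the result is again a $T$-state with $q\in U(s)$.

Let $\pi$ be the infinite word obtained in this way. All its letters are negative at $q$, so $g_\pi(q)=0$. If $x\in E_T$ and $x\ne q$, then (3.8) gives $x\notin\operatorname{conv}(\Theta^j\cup B_j)$ for large $j$. By (B), some letter of $\mathcal L_j$ is positive at $x$. This letter occurs in $\pi$, so $g_\pi(x)>0$.

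For each $j$, move (c) gives $\mathbb P(z_n^\pi\in V_j)\le1/j$ for infinitely many $n$. By Fatou's lemma,

$$\mathbb P(z_n^\pi\in V_j\text{ for all large }n)\le1/j .$$

Each $V_j\cap E$ is a weak neighborhood of $q$. Hence the seeds for which $z_n^\pi\rightharpoonup q$ lie in a null set. By (A), almost surely any weak limit of the outputs lies in $E_T$, where $g_\pi$ has no other zero. This proves Claim 2.

*Part 5: Conclusion.* If $p\in C$ and $g_\pi(p)=0$, then convexity gives

$$\nabla g_\pi(p)=0,\qquad VI(C,\nabla g_\pi)=\{x\in C:g_\pi(x)=0\}. \tag{3.9}$$

For (iii), let $T=H(F)$ with $F$ countable and dense in $E$, and apply Claim 2 with $S=S_T$.

For (ii), let $Z_0\subset Z(\mathcal M)$ be separable, and let $T=H(F)$ with $F$ countable and dense in $Z_0$. Then $Z_0\subset E_T$, and Claim 2 together with (3.9) gives $Z_0\subset S_T$.

For (i), we apply Lemma 2.6 with $S(F)=S_{H(F)}$. Let $p\in Z(\mathcal M)$ and $\{\phi_j\}\subset E^*$, and put $T=H(\{\phi_j:j\in\mathbb N\})$.

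Let $\pi_0$ list all $T$-letters that are negative at $p$, so that $g_{\pi_0}(p)=0$. By (3.9), the outputs on $g_{\pi_0}$ converge weakly to a zero of $g_{\pi_0}$ in $C$ with positive outer probability. By (A), they lie in $E_T$ almost surely. Hence there is $q\in C\cap E_T$ with $g_{\pi_0}(q)=0$.

For $\phi\in T\cap E^*$ and rational $t>\langle\phi,p\rangle$, this gives $\langle\phi,q\rangle\le t$. Using both $\phi$ and $-\phi$, we obtain

$$\langle\phi,q\rangle=\langle\phi,p\rangle\qquad\forall\phi\in T\cap E^*. \tag{3.10}$$

Suppose that $q\notin S_T$, and let $\pi$ be the $T$-word from Claim 2. By (3.10), every $T$-letter has the same value at $p$ and at $q$, so $g_\pi(p)=0$. In view of (3.9), Claim 2 then contradicts $p\in Z(\mathcal M)$.

Thus $q\in R\cap R'$ for some $R\in\mathcal N_P(T)$ and $R'\in\mathcal N_{-P}(T)$. These two sets are specified by finitely many elements of $T$. By (3.5), $q\in S(\{\phi_1,\dots,\phi_n\})$ for some $n$. Together with (3.10), this is the property required in Lemma 2.6, and (i) follows. ∎

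**Corollary 3.6.** *For any real Banach space $E$ and any set $Z\subset C$, the following are equivalent.*

*(a) Some method, possibly randomized, converges weakly to a point of $VI(C,\nabla g)$ with positive outer probability for every $g\in\mathcal G$ whose gradient vanishes at a point of $Z$.*

*(b) $Z$ lies in the reach of a kernel rule.*

*(c) For some kernel rule,* **Algorithm 1** *converges strongly to a point of $VI(C,A)$ for every continuous $A:C\to E^*$ with $M(C,A)\cap Z\ne\emptyset$.*

*If $Z$ is separable, these conditions hold exactly when $Z$ lies in a $\sigma$-weakly compact set, and the rule can then be taken constant.*

*Proof.* Theorem 3.5(i) gives (a)⇒(b), and Theorem 3.1 gives (b)⇒(c). For (c)⇒(a), fix the choices in Algorithm 1 as functions of the data already seen, and repeat the current iterate as the output between updates. This gives a deterministic method. A point $p\in C$ with $\nabla g(p)=0$ lies in $M(C,\nabla g)$ by monotonicity, so (a) holds. The last assertion follows from Theorem 3.5(ii) and Lemma 2.2. ∎

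Example 3.4 shows that separability cannot be dropped from the last assertion.
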